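# Clustering Planted Partitions in Few Layers: Repeated Squaring Is Optimal among Well-Conditioned Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a similarity matrix with two planted clusters, one squaring tells whether two nodes belong together when the probability gap is about $n^{-1/4}$. With $L$ squarings, a gap of about $n^{-1/2+2^{-L-1}}$ is enough. We prove that this trade-off is optimal among well-conditioned networks of any size and wiring whose neurons have total incoming weight at most $\sqrt n$. Well-conditioned means that the activations are smooth and that derivatives throughout the network grow at rate at most $e^{\sqrt{\ln n}}$. The inputs are planted partitions of density $1/2$ in which a vanishing fraction of the labels and entries is replaced by uniform noise.

More generally, for weight $n^{(k-1)/2}$ and $k^L\le(\ln n)^{1/3}$, the threshold gap is $n^{-1/2+(1+o(1))/(2k^L)}$. Such networks therefore need $\Omega(\log\log n)$ layers to match spectral clustering. If only the derivatives of the output are controlled, and the weights are arbitrary, constant depth and polynomial size still fail at a gap of $n^{-1/2+\varepsilon}$. In the unperturbed 0,1 model, multilinear polynomials of degree up to $n^\varepsilon$ with constant-depth, polynomial-size arithmetic circuits fail at every gap $O(n^{-1/2})$. No complexity conjecture is used.

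## 1. INTRODUCTION

Matrix multiplication is a natural tool for clustering from pairwise similarities. One similarity may say almost nothing about whether two nodes belong together, but an entry of a matrix power pools the evidence of all walks between them. Products also parallelize well, so the number of successive rounds of multiplication is a basic measure of cost.

Zhou and Woodruff [21] showed that comparing rows after one squaring recovers a planted partition when the probability gap is $\Omega(n^{-1/4})$. Spectral methods need only about $n^{-1/2}$ [11]. The guarantee in [21] deteriorates for higher powers of the raw matrix, and the authors concluded that one squaring is the best choice. Higher powers do help once the matrix is centered [13].

This leaves the question behind [21] unanswered. How well can one cluster in a given number of rounds? Could a few rounds match the spectral method, if they were combined with entrywise nonlinearities, normalization, or a different wiring?

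We determine the exponent of the best possible gap for a broad class of layered computations, and it is the exponent of repeated squaring. We also prove weaker lower bounds under weaker hypotheses. The main step shows that any successful estimator, however it is computed, contains a long matrix product in its higher derivatives.

Section 2 presents the algorithm and its competitors. Section 3 gives the input model and the results, and Section 4 proves them. Section 5 lists open problems.

## 2. THE REPEATED SQUARING ALGORITHM

Let $\hat A$ be a symmetric matrix of similarities in $[0,1]$, and put $Y_{ij}=2\hat A_{ij}-1$. We consider the decision for one pair of nodes, called 1 and 2.

**Algorithm**

Input: $\hat A$ and a number of squarings $L$

Output: Whether nodes 1 and 2 are in the same cluster

1. Put $R=2^L$ and $m=\lfloor (n-2)/(R-1)\rfloor$.
2. Choose disjoint groups $V_0=\{1\},V_1,\dots,V_{R-1},V_R=\{2\}$, the middle ones of size $m$.
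3. Let $M$ agree with $Y$ on each block $V_{l-1}\times V_l$ and be zero elsewhere.
4. Square $M$ a total of $L$ times, and answer "same" if $(M^R)_{12}>0$.

This is a layered form of the familiar sum over self-avoiding walks [7, 10, 12], and we claim no novelty for it.

### 2.1 A Connection to Neural Networks

Since $4ab=(a+b)^2-(a-b)^2$, a matrix product is one layer of a network with quadratic activations. We compare the algorithm with general networks.

The input is $y=(y_e)$, with a coordinate in $[-1,1]$ for each unordered pair $e$ of distinct nodes.

- A *form of level $j$* is an affine function of $y$ plus a linear combination of neurons of layers $1,\dots,j$. Its *weight* is the sum of the absolute values of its coefficients on neurons.
- A *neuron of layer $j$* is $\varphi(g)$, where $g$ is a form of level $j-1$ and $\varphi$ is smooth on an open set containing the values of $g$.
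- A *network of depth $L$* is a finite set of neurons with an output form $f$ of level $L$. Its *size* is the number of neurons. Its *weight* is the largest weight of its forms, that is, of the output and the arguments of the neurons.

Each neuron may have its own activation. No symmetry, locality or weight sharing is required. Softmax attention and smooth normalization take a constant number of layers. Weight $\sqrt n$ allows a combination of $n$ neurons with a unit coefficient vector, which is the usual scaling of a matrix product.

Write
$$\|\nabla^r g\|^2=\sum_{e_1,\dots,e_r}(\partial_{e_1}\cdots\partial_{e_r}g)^2,\qquad \nu=\lceil\ln n\rceil .$$
Let $\kappa(y)$ be the least $\kappa\ge1$ such that
$$\|\nabla^r g(y)\|\le\kappa^r,\qquad |\varphi^{(r)}(g(y))|\le\kappa^r\qquad(1\le r\le\nu)$$
for all forms $g$ and all neurons $\varphi(g)$ of the network. The network is *$K$-conditioned* on a random input $Y$ if $\mathbf E\,\kappa(Y)^{\nu^2}\le K^{\nu^2}$. It is *well-conditioned* if this holds with $K=e^{\sqrt{\ln n}}$.

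## 3. THE PLANTED PARTITIONS MODEL

Each node has an independent uniform label $x_i\in\{\pm1\}$. Edges appear independently, with probability $q=(1+\delta)/2$ inside a cluster and $p=(1-\delta)/2$ across clusters. Thus $\delta=q-p$ is the *probability gap*, and $Y_{ij}\in\{\pm1\}$ has conditional mean $\mu_{ij}=\delta x_ix_j$.

Matrix powering applies to any similarity matrix and tolerates a few ambiguous nodes and entries. We include these through a *blur* $\theta\in[0,1]$.

- Independently with probability $\theta$, each label $x_i$ is drawn uniformly from $[-1,1]$ instead of $\{\pm1\}$.
- Given $x$, the entries are independent. With probability $1-\theta$, $Y_{ij}$ is a sign with mean $\mu_{ij}=\delta x_ix_j$. Otherwise it is uniform on $[-1,1]$.

The case $\theta=0$ is the usual model. We write $\mathbf E_\theta$ when the blur needs to be shown.

The *advantage* of an estimator $f$ is
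$$\operatorname{adv}_\theta(f)=\mathbf E_\theta[x_1x_2f(Y)].$$
If the advantage is $o(1)$, then the mean squared error of $f$ for $x_1x_2$ is asymptotically no better than that of the constant 0.

### 3.1 Related Work

McSherry [11] recovers planted partitions spectrally at a gap of $n^{-1/2}$ up to logarithmic factors. Mukherjee and Zhang [13] reach the same order by comparing rows of a centered matrix raised to a logarithmic power.

Existing lower bounds concern other resources. Low-degree bounds [17] do not separate depths here, since logarithmic degree suffices and one neuron can have far larger degree. Simchowitz, El Alaoui and Recht [18] bound the number of matrix–vector queries, whereas a network sees the whole matrix at once. Limits on local algorithms and message passing [3, 8] rely on sparse graphs, and our graphs have diameter two.

For neural networks, Eldan and Shamir [5] separate one hidden layer from two. Telgarsky [19] separates larger depths with rapidly oscillating functions. Bounds for deeper transformers include conditional ones [16] and ones for narrow decoder-only architectures [4]. Vardi and Shamir [20] relate general depth separations to open problems about threshold circuits.

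Limaye, Srinivasan and Tavenas [9], extending the partial derivative method [14], proved that constant-depth arithmetic circuits of polynomial size cannot compute long matrix products *exactly*. Section 4.2 builds on their argument.

### 3.2 Our Contribution

Our main result gives the threshold at each depth.

**Theorem.** *Fix an integer $k\ge2$ and $\eta>0$. Let $L\ge1$ satisfy $R:=k^L\le(\ln n)^{1/3}$, and let $e^{-\sqrt{\ln n}}\le\theta=o(1/R)$. Consider well-conditioned networks of depth $L$ and weight at most $n^{(k-1)/2}$, of any size.*

*(a) At some gap $\delta=n^{-1/2+(1+o(1))/(2R)}$, one such network has $\mathbf E(f-x_1x_2)^2\to0$. For $k=2$ it is repeated squaring.*

*(b) At every gap $\delta\le n^{-1/2+(1-\eta)/(2R)}$, every such network has advantage $o(1)$.*

Part (b) is the new content. At weight $\sqrt n$, the exponent $1/4$ of [21] is the limit for one layer, and the next exponents are $3/8,7/16,\dots$. At any polynomial weight, a gap within polylogarithmic factors of $n^{-1/2}$ needs $\Omega(\log\log n)$ layers.

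Two further theorems relax the hypotheses. Theorem 7 treats polynomial-size networks with arbitrary weights and arbitrarily ill-conditioned neurons, and it restricts only the derivatives of the output. Theorem 9 treats arithmetic circuits for polynomials of degree at most $n^\varepsilon$ in the unblurred model. To our knowledge, these are the first depth lower bounds for dense planted partitions that go beyond a bound on degree.

The hypotheses on derivatives are real restrictions, and they exclude hard thresholds inside the network. Steep sigmoids simulate threshold gates, so removing the hypotheses altogether would separate constant-depth threshold circuits from polynomial time.

## 4. PERFORMANCE GUARANTEES AND LIMITS

### 4.1 Proof of Main Theorem

We first bound the advantage of any smooth function by sums of its derivatives along walks. We then bound these sums layer by layer.

For a walk $\gamma=(v_0,\dots,v_\ell)$ with $v_0=1$, write $\partial_\gamma=\partial_{v_0v_1}\cdots\partial_{v_{\ell-1}v_\ell}$. A *walk sum* of length $\ell$ is
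$$\sum_\gamma\ \prod_{l=1}^{\ell}c_l(v_{l-1},v_l)\ \partial_\gamma f(y),$$
where $|c_l|\le1$ and $c_l(i,i)=0$. The *inner* variables $v_1,\dots,v_{\ell-1}$ range over $[n]$. The sum is *free* if $v_\ell$ also ranges over $[n]$. It is *tied* if $v_\ell$ is set equal to 2, or to $v_j$ for one fixed $j\le\ell-3$.

Let $\Psi_\ell(y)$ be the largest absolute value of a free sum of length $\ell$, and $\Phi_\ell(y)$ that of a tied sum.

**LEMMA 1.** *For every smooth $f$, every $\theta\in(0,1]$ and every integer $t\ge1$,*
$$|\operatorname{adv}_\theta(f)|\le\sum_{\ell=1}^{t}\ell\Big(\frac{t\delta}{\theta^2}\Big)^{\ell}\mathbf E\,\Phi_\ell(Y)+\Big(\frac{t\delta}{\theta^2}\Big)^{t}\mathbf E\,\Psi_t(Y).$$

PROOF. We use two identities in the style of Stein's method [6]. For $U$ uniform on $[-1,1]$,
$$\frac{g(1)-g(-1)}2=\mathbf E\,g'(U),\qquad \mathbf E[Ug(U)]=\mathbf E\Big[\frac{1-U^2}2\,g'(U)\Big].$$
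Define
$$\omega(z)=\frac{1-\theta}{\theta}\mathbf 1_{|z|<1},\qquad \tau(z)=\omega(z)+\frac{1-z^2}{2}.$$
Both take values in $[0,1/\theta]$. For smooth $g$ we obtain
$$\mathbf E[x_i\,g(x_i)]=\mathbf E[\tau(x_i)g'(x_i)],\qquad \frac{\partial}{\partial\mu_e}\mathbf E[g(Y_e)\mid x]=\mathbf E[\omega(Y_e)g'(Y_e)\mid x].\tag{1}$$

Call a walk *open* if its nodes are distinct and differ from 2. Call it *stopped* if it is an open walk followed by one step to $v_\ell\in\{2,v_0,\dots,v_{\ell-3}\}$. For either kind, put
$$A_\gamma=\mathbf E\Big[x_2\,x_{v_\ell}\prod_{l=1}^{\ell}\tau(x_{v_{l-1}})\,\omega(Y_{v_{l-1}v_l})\ \partial_\gamma f(Y)\Big].$$
For the walk of length zero, $A_\gamma$ is the advantage.

Let $\gamma$ be open with last node $v$, and let
$$G=\mathbf E\Big[\prod_{e\in\gamma}\omega(Y_e)\,\partial_\gamma f(Y)\ \Big|\ x\Big].$$
This is affine in each $\mu_e$. It does not depend on $\mu_e$ for $e\in\gamma$, because $\omega(\pm1)=0$. The factors $x_2$ and $\tau(x_{v_{l-1}})$ do not involve $x_v$. Apply the first identity in (1) to $x_v$, use
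$$\frac{\partial G}{\partial x_v}=\delta\sum_{w\ne v} x_w\frac{\partial G}{\partial\mu_{vw}},$$
and then apply the second identity. The result is
$$A_\gamma=\delta\sum_{w\ne v_\ell,\,v_{\ell-1}}A_{\gamma w}.$$
Each extension $\gamma w$ is open or stopped. Expanding the open walks repeatedly gives
$$\operatorname{adv}_\theta(f)=\sum_{\ell=1}^{t}\delta^\ell\sum_{\substack{\gamma\text{ stopped}\\ \text{length }\ell}}A_\gamma+\delta^t\sum_{\substack{\gamma\text{ open}\\ \text{length }t}}A_\gamma.\tag{2}$$

We remove the distinctness constraints by color-coding [2]. Give nodes $3,\dots,n$ independent uniform colors in $[t]$, and leave nodes 1 and 2 uncolored. For $r\le t$, the quantity
$$t^r\Pr[v_l\text{ has color }l\text{ for all }1\le l\le r]$$
equals 1 if $v_1,\dots,v_r$ are distinct and avoid $\{1,2\}$, and equals 0 otherwise.

Now fix $x$, $Y$ and the colors. After extracting $(t/\theta^2)^\ell$, all the factors multiplying $\partial_\gamma f$ can be absorbed into the $c_l$. Open walks give one free sum, and stopped walks of length $\ell$ give at most $\ell$ tied sums. $\square$

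Cauchy–Schwarz bounds a walk sum at a cost of about $\sqrt n$ per step. The next lemma shows that depth $L$ saves a factor $n^{1/(2k^L)}$ per step.

**LEMMA 2.** *Let $f$ be the output of a network of depth $L$ and weight at most $n^{(k-1)/2}$, with $n\ge4$. Put*
$$B_j=(\nu\kappa(y))^{j+1}\,n^{(1-k^{-j})/2}.$$
*Then $\Phi_\ell(y)\le B_L^\ell$ and $\Psi_\ell(y)\le\sqrt n\,B_L^\ell$ for all $\ell\le\nu$.*

PROOF. Fix $y$ and a walk sum of length $\ell$, and write $\kappa=\kappa(y)$. Step $l$ involves $v_{l-1}$ and $v_l$. If $v_\ell$ is tied to an inner variable, that variable occurs in three steps.

For a nonempty set of steps $I\subseteq[\ell]$ and a function $h$, consider
$$\Big(\prod_{l\in I}c_l(v_{l-1},v_l)\,\partial_{v_{l-1}v_l}\Big)h(y).$$
Sum this over those inner variables whose steps all lie in $I$. The result is an array $C_I(h)$, indexed by the other variables that occur in $I$. Norms of arrays are Euclidean.

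Summing over $v_l$ requires $l,l+1\in I$, so at most $|I|-1$ variables are summed. Each tuple of unordered pairs comes from at most $2^{|I|}$ assignments. By Cauchy–Schwarz, every form $h$ of the network satisfies
$$\|C_I(h)\|\le n^{(|I|-1)/2}(\sqrt2\,\kappa)^{|I|}.\tag{3}$$

Next consider a neuron $\varphi(g)$. By the chain rule, $C_I(\varphi(g))$ is a sum over the set partitions $\pi$ of $I$. The term for $\pi$ is $\varphi^{(|\pi|)}(g)$ times the product of the arrays $C_J(g)$, $J\in\pi$, summed over certain variables. Each of these variables occurs in at least two blocks.

Merge the blocks two at a time, and sum over a variable as soon as all its steps have been merged. Each merge has the shape
$$H(a,b,u)=\sum_sF(a,s,u)\,G(b,s,u),$$
and
$$\|H\|^2\le\sum_u\|F(\cdot,\cdot,u)\|^2\|G(\cdot,\cdot,u)\|^2\le\|F\|^2\|G\|^2.$$
There are at most $\nu^{|I|}$ partitions, so
$$\|C_I(\varphi(g))\|\le(\nu\kappa)^{|I|}\max_\pi\prod_{J\in\pi}\|C_J(g)\|.\tag{4}$$

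We claim that $\|C_I(h)\|\le B_j^{|I|}$ for every form $h$ of level $j$ in the network, and argue by induction on $j$.

If $|I|\le k^j$, then $|I|-1\le|I|(1-k^{-j})$, and the claim follows from (3).

If $|I|>k^j$, then $|I|\ge2$, so the affine part of $h$ contributes nothing. This settles $j=0$. For $j\ge1$, the weight bound, (4) and the inductive hypothesis give
$$\|C_I(h)\|\le n^{(k-1)/2}(\nu\kappa B_{j-1})^{|I|}=B_j^{|I|}\,n^{\frac{k-1}{2}(1-|I|k^{-j})}\le B_j^{|I|}.$$

Finally take $I=[\ell]$ and $h=f$. A tied sum is the scalar $C_I(f)$. A free sum is the sum of the $n$ entries of the vector $C_I(f)$. $\square$

**THEOREM 3.** *Let $n\ge4$, $L<\nu$ and $\theta>0$. Let $f$ be the output of a $K$-conditioned network of depth $L$ and weight at most $n^{(k-1)/2}$. Put*
$$\Gamma=\delta\,n^{(1-k^{-L})/2}\cdot\nu\,\theta^{-2}(\nu K)^{L+1}.$$
*If $\Gamma\le e^{-2}$, then $|\operatorname{adv}_\theta(f)|\le3\Gamma$.*

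PROOF. Apply Lemma 1 with $t=\nu$, and then Lemma 2. The moments of $\kappa(Y)$ that arise have order at most $(L+1)\nu\le\nu^2$, so they are bounded by the corresponding powers of $K$. Hence
$$|\operatorname{adv}_\theta(f)|\le\sum_{\ell\ge1}\ell\,\Gamma^\ell+\sqrt n\,\Gamma^\nu\le2\Gamma+e^2n^{-3/2}\,\Gamma\le3\Gamma.\qquad\square$$

The matching construction is a second moment calculation, which we defer to the appendix.

**LEMMA 4.** *Fix an integer $k\ge2$. Let $2\le R=k^L\le(\ln n)^{1/3}$ and $m=\lfloor(n-2)/(R-1)\rfloor$, and define $\delta$ by $(m\delta^2)^R=m\ln n$. There is a network of depth $L$, polynomial size and weight at most $n^{(k-1)/2}$ whose output $f$ is multilinear of degree $R$. For large $n$ and uniformly in $\theta\in[0,1]$, it is well-conditioned and satisfies*
$$\mathbf E_\theta f^2\le1+o(1),\qquad \operatorname{adv}_\theta(f)\ge1-3R\theta.$$

PROOF OF THE MAIN THEOREM. The gap in Lemma 4 is $n^{-1/2+1/(2R)}(\ln n)^{O(1)}$, and $(\ln n)^{O(1)}=n^{o(1/R)}$. Also
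$$\mathbf E(f-x_1x_2)^2\le \mathbf Ef^2-2\operatorname{adv}_\theta(f)+1=o(1).$$
This proves (a).

For (b), we have $L=O(\ln\ln n)$ and $(\ln n)/R\ge(\ln n)^{2/3}$. Therefore
$$\nu\theta^{-2}(\nu K)^{L+1}=e^{O(L\sqrt{\ln n})}=n^{o(1/R)}.$$
So $\Gamma\le n^{-(\eta-o(1))/(2R)}\to0$, and Theorem 3 applies. $\square$

A final soft threshold $\psi(f)$ with $|\psi^{(r)}|\le\kappa^r$ need not be counted as a layer in (b). By (4), it only multiplies $B_L$ by $\nu\kappa$.

If $\delta\sqrt n$, $K$ and $1/\theta$ are at most polylogarithmic, then $\Gamma\to0$ whenever $k^L\le\ln n/(\ln\ln n)^3$. In that regime, constant advantage requires
$$L\ge\log_k\ln n-O(\ln\ln\ln n).$$

### 4.2 Networks with Arbitrary Weights

The triangle inequality in Lemma 2 is useless if large intermediate quantities cancel. Rank is unaffected by the size of the terms, so we use it instead. In this subsection $f$ is the output of a network of depth $L$ and size at most $n^C$, where $C,L\ge1$ are integers, and
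$$t=(24CL)^{2^L}.$$

Let $N=2^b$, and let $w_1,\dots,w_t\in\{b,-b/\sqrt2\}$. Let $X_l$ be a list of at most $2^{|w_l|}$ directions in input space, and fix a point $y$. For $I\subseteq[t]$, differentiate a function $h$ at $y$ along one direction from each $X_l$ with $l\in I$. Arrange the values in a matrix $M_I(h)$. Its rows are indexed by the choices at positions with $w_l>0$, and its columns by the other choices. Put
$$\rho_I(h)=2^{-\sum_{l\in I}|w_l|/2}\operatorname{rank}M_I(h).$$

The next lemma is the argument of Limaye, Srinivasan and Tavenas [9], applied to the chain rule.

**LEMMA 5.** $\rho_{[t]}(f)\le(n^Ct^t)^LN^{-3CL}$.

PROOF. The quantity $\rho$ is subadditive, and it is multiplicative under Kronecker products over disjoint sets of positions.

Suppose a nonempty set $J$ has $i$ positive and $j$ negative positions. Since $2i^2-j^2$ is a nonzero integer,
$$\Big|i-\frac j{\sqrt2}\Big|=\frac{|2i^2-j^2|}{2(i+j/\sqrt2)}\ge\frac1{2|J|}.$$
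The rank of a matrix is at most its smaller dimension. So for every $h$,
$$\rho_J(h)\le2^{-|\sum_{l\in J}w_l|/2}\le N^{-1/(4|J|)}\le1.\tag{5}$$

Put $d_0=2$ and $d_j=12CL\,d_{j-1}^2$, so that $12CL\,d_L=t$. We show by induction that
$$\rho_I(h)\le(n^Ct^t)^jN^{-3CL}$$
for forms $h$ of level $j$ and $|I|\ge d_j$. For $j=0$ the matrix is zero.

For $j\ge1$, the chain rule writes $M_I(h)$ as a linear combination of at most $n^Ct^t$ matrices $\bigotimes_{J\in\pi}M_J(g)$. Here $\pi$ is a partition of $I$ and $g$ has level $j-1$. If some block has size at least $d_{j-1}$, apply the inductive hypothesis to that block and (5) to the others. Otherwise there are at least $12CL\,d_{j-1}$ blocks, and (5) bounds the product by $N^{-3CL}$. $\square$

An estimator need not compute a matrix product, so we need a bound on correlation. Singular values convert rank bounds into such bounds, as in [1]. The obstacle is that [9] first substitutes into the variables, which can discard most of the product and retain the error. We replace the substitution by a complete orthogonal decomposition, borrowing the device of entanglement swapping [22].

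**LEMMA 6.** *At every point $y$,*
$$\Psi_t(y)\le t^{tL}\,n^{(t-1)/2}\,\|\nabla^tf(y)\|.$$

PROOF. Choose $N=2^b\in[n,2n)$ and name the nodes by strings in $\{0,1\}^b$. Set $c_l=0$ on unused names. For ordered pairs $e_1,\dots,e_t$, with $e_1$ starting at node 1, put
$$T(e_1,\dots,e_t)=\prod_lc_l(e_l)\ \partial_{e_1}\cdots\partial_{e_t}f(y).$$
Then $\|T\|\le2^{t/2}\|\nabla^tf(y)\|$.

Write $\alpha_{l,r}$ and $\beta_{l,r}$ for bit $r$ of the first and second node of $e_l$. The free sum equals $\langle T,P\rangle$, where
$$P=\prod_{l<t}\prod_{r\le b}\mathbf 1[\beta_{l,r}=\alpha_{l+1,r}],\qquad\|P\|^2=N^t.$$
We call the $b$ constraints between positions $l$ and $l+1$ *junction $l$*.

*Pairing the positions.* Give position $l$ a total of $\lfloor|w_l|\rfloor$ tokens, each with the sign of $w_l$. Choose $w_l$ positive if the signed count of earlier tokens is at most 0, and negative otherwise. This count then stays in $[-b,b]$.

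Pair the $j$-th positive token with the $j$-th negative token. The number of pairs is
$$Q\ge\tfrac12\Big(\sum_l|w_l|-t-b\Big).$$
A pair at positions $l<l'$ *uses* junctions $l,\dots,l'-1$. At most $b$ pairs use any one junction. By greedy coloring of intervals, we can give each pair a bit number $r\in[b]$ so that pairs with the same number use disjoint junctions.

*Changing the basis.* For a pair $(l,l')$ with number $r$, call the bits $\beta_{l,r}$ and $\alpha_{l',r}$ *kept*. At each position $j$ strictly between $l$ and $l'$, expand the dependence on $(\alpha_{j,r},\beta_{j,r})$ in the orthonormal basis
$$2^{-1/2}(-1)^{z\alpha}\,\mathbf 1[\beta=\alpha\oplus u],\qquad u,z\in\{0,1\}.$$
No bit is involved in two pairs.

An *outcome* $o$ specifies all these indices $(u,z)$ and all bits that are involved in no pair. It determines slices $T_o$ and $P_o$, indexed by the kept bits. By orthogonality,
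$$\langle T,P\rangle=\sum_o\langle T_o,P_o\rangle,\qquad\sum_o\|T_o\|^2=\|T\|^2,\qquad\sum_o\|P_o\|^2=\|P\|^2.$$
View each slice as a $2^Q\times2^Q$ matrix, with the kept bits at positive positions indexing the rows.

*The slices of $P$.* Along the junctions used by one pair, the bit $\beta_{l,r}$ determines all later bits. The pair therefore contributes a factor of constant magnitude when
$$\alpha_{l',r}=\beta_{l,r}\oplus u_{l+1}\oplus\dots\oplus u_{l'-1},$$
and zero otherwise. The unused constraints contribute a constant 0 or 1. So $P_o$ is a multiple of a signed permutation matrix, and its operator norm is $2^{-Q/2}\|P_o\|$.

*The slices of $T$.* Every change of basis acts within one position. Hence $T_o$ is a matrix $M_{[t]}(f)$, with at most $2^{|w_l|}$ directions at position $l$. Lemma 5 gives
$$2^{-Q}\operatorname{rank}T_o\le(n^Ct^t)^LN^{-3CL}\,2^{(t+b)/2}\le\frac{t^{tL}2^{t/2}}{n}=:\zeta^2.$$

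The sum of the singular values of $T_o$ is at most $\sqrt{\operatorname{rank}T_o}\,\|T_o\|$. Thus $|\langle T_o,P_o\rangle|\le\zeta\|T_o\|\|P_o\|$. Cauchy–Schwarz over $o$ yields
$$|\langle T,P\rangle|\le\zeta\|T\|\|P\|\le t^{tL/2}2^{5t/4}\,n^{(t-1)/2}\|\nabla^tf(y)\|,$$
and $2^{5/4}\le\sqrt t$. $\square$

**THEOREM 7.** *Let $f$ be the output of any network of depth $L$ and size at most $n^C$. Let $\theta>0$ and $K\ge1$, and suppose that $\mathbf E_\theta\|\nabla^rf(Y)\|\le K^r$ for $1\le r\le t$. With $\lambda=\max(1,\delta\sqrt n)$,*
$$|\operatorname{adv}_\theta(f)|\le\frac1{\sqrt n}\Big(\frac{t^{3L}\lambda K}{\theta^2}\Big)^{t}.$$

PROOF. Cauchy–Schwarz gives $\Phi_\ell\le n^{(\ell-1)/2}\|\nabla^\ell f\|$. By Lemmas 1 and 6, the advantage is at most
$$n^{-1/2}(t^2+t^{tL})(t\lambda K/\theta^2)^t$$
in absolute value, which implies the stated bound. $\square$

For fixed $C$ and $L$, take $\varepsilon=1/(20t)$. The advantage is then $O(n^{-3/10})$ whenever $\delta\le n^{-1/2+\varepsilon}$ and $K,1/\theta\le n^\varepsilon$.

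Suppose instead that $C$ is fixed and $\lambda$, $K$ and $1/\theta$ are polylogarithmic. The advantage is then $n^{-1/2+o(1)}$ or less for all $L\le\frac12\log_2\ln\ln n$, because $t=(\ln n)^{o(1)}$.

### 4.3 The Model without Blur

For polynomials, the hypothesis on the derivatives of the output holds automatically, and the blur can be removed.

**LEMMA 8.** *Let $f$ be a polynomial of degree at most $D$, where $D\ge1$, and put $\|f\|_*^2=\max_{\theta\in[0,1]}\mathbf E_\theta f^2$. For $\theta>0$,*
$$\mathbf E_\theta\|\nabla^rf\|^2\le(4D^7/\theta)^r\,\mathbf E_\theta f^2,\qquad |\operatorname{adv}_0(f)-\operatorname{adv}_\theta(f)|\le50D^2\theta\,\|f\|_*.$$
*If $f$ is multilinear and $\delta\le1/4$, then $\mathbf E_\theta[\|\nabla^rf\|^2\mid x]\le(4D)^r\,\mathbf E_\theta[f^2\mid x]$ for all $\theta\in[0,1]$.*

PROOF. Condition on $x$. Let $g$ be a univariate polynomial of degree at most $D$. On $[-1,1]$, Markov's inequality gives $\max|g'|\le D^2\max|g|$. Expansion in Legendre polynomials gives $\max g^2\le(D+1)^2\,\mathbf E\,g(U)^2$. Applying both to $g-\mathbf E\,g(Y_e)$, we get
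$$\mathbf E\,g'(Y_e)^2\le(4D^6/\theta)\operatorname{Var}g(Y_e).$$
If $g$ is affine and $\delta\le1/4$, the factor can be replaced by 4, since $\operatorname{Var}Y_e\ge1/3-\delta^2\ge1/4$.

The polynomial $f$ is a sum of functions of at most $D$ coordinates. Its orthogonal (Hoeffding) decomposition therefore gives $\sum_e\mathbf E\operatorname{Var}_ef\le D\,\mathbf Ef^2$, where $\operatorname{Var}_e$ is the variance over $Y_e$ alone. This proves both derivative bounds for $r=1$. Applying them to each partial derivative gives the general case.

A monomial involves at most $D$ entries and at most $2D$ labels. Each entry and each label, including $x_1$ and $x_2$, contributes a factor affine in $\theta$. So $\operatorname{adv}_\theta(f)$ is a polynomial in $\theta$ of degree at most $3D+2\le5D$. It is bounded by $\|f\|_*$ on $[0,1]$, and Markov's inequality bounds its derivative by $2(5D)^2\|f\|_*$. $\square$

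In particular, the conclusion of part (b) of the main theorem also holds for $\operatorname{adv}_0$ when the output is a polynomial with $D^2\theta\|f\|_*=o(1)$. The network of Lemma 4 is of this kind at $\theta=e^{-\sqrt{\ln n}}$.

An *arithmetic circuit* has real linear-combination gates and product gates, both of unbounded fan-in. Its *product depth* is the largest number of product gates on a path.

**THEOREM 9.** *For all integers $C,\Delta\ge1$ there is $\varepsilon>0$ such that the following holds for large $n$. Let $f$ be a polynomial of degree at most $n^\varepsilon$, computed by an arithmetic circuit with at most $n^C$ wires and product depth at most $\Delta$.*

*(a) If $\delta\le n^{-1/2+\varepsilon}$, then $|\operatorname{adv}_0(f)|\le n^{-\varepsilon}\|f\|_*$.*

*(b) If $f$ is multilinear and $\delta^2\le\varepsilon\ln n/n$, then $|\operatorname{adv}_0(f)|\le n^{-1/4}(\mathbf E_0f^2)^{1/2}$.*

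Part (b) refers only to the usual 0,1 model. The gates inside the circuit need not be multilinear or of low degree.

PROOF. Delete the gates that compute the zero polynomial. Near a point where no remaining gate vanishes, a product $\prod g_j$ equals $\pm\exp(\sum\ln|g_j|)$. There $f$ is the output of a network of depth $2\Delta$ and size at most $n^{C+1}$. The proof of Lemma 6 is local, and such points are dense. By continuity, Lemma 6 holds at every point, and hence so does Theorem 7.

Let $t$ be the value for these parameters, and put $\varepsilon=1/(1000t^2)$ and $D=\lfloor n^\varepsilon\rfloor$. Implied constants may depend on $t$.

(a) Normalize $\|f\|_*=1$ and take $\theta=n^{-4\varepsilon}$. By Lemma 8, Theorem 7 applies with $K=2D^{7/2}\theta^{-1/2}$. It gives $|\operatorname{adv}_\theta(f)|=O(n^{15\varepsilon t-1/2})$. Removing the blur costs at most $50n^{-2\varepsilon}$, which proves (a).

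(b) Here $x\in\{\pm1\}^n$. Let $u$ be uniform on $[-1,1]^n$ and independent of $(x,Y)$. For a set $S$ of nodes, let $x^S$ be $x$ with its coordinates in $S$ replaced by those of $u$, and let $\mu^S_{ij}=\delta x_i^Sx_j^S$. For an open or stopped walk, put $S=\{v_0,\dots,v_{\ell-1}\}$ and redefine
$$A_\gamma=\mathbf E\big[x_2\,x^S_{v_\ell}\,(\partial_\gamma f)(\mu^S)\big].$$
By multilinearity, the walk of length zero gives the advantage, and $\partial_e^2f=0$. The identity $\mathbf E[x_vg(x_v)]=\mathbf E\,g'(u_v)$ yields the same recursion as in Lemma 1. Hence (2) holds for these $A_\gamma$, with $\theta=0$.

Multilinearity and a change of measure give
$$A_\gamma=\mathbf E\big[x_2\,x^S_{v_\ell}\,\Lambda_S\,\partial_\gamma f(Y)\big],\qquad\Lambda_S=\prod_e\frac{1+\mu^S_eY_e}{1+\mu_eY_e}.$$
The quantities $\Lambda_S$ and $\prod_{i\in S}\Lambda_{\{i\}}$ differ only in the factors for pairs inside $S$. Therefore, pointwise,
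$$\Lambda_S=(1+O(\delta))\prod_{i\in S}\Lambda_{\{i\}}.$$

Put $W=\max(1,\max_i\Lambda_{\{i\}})$. Inside the expectation, the sums in (2) are bounded as follows.

- The stopped walks of length $\ell$ contribute $O(W^tn^{(\ell-1)/2}\|\nabla^\ell f\|)$, by Cauchy–Schwarz.
- For open walks, replacing $\Lambda_S$ by the product costs $O(\delta W^tn^{t/2}\|\nabla^tf\|)$.
- What remains is at most $t^tW^t\Psi_t$, by color-coding.

Lemma 6 and the multilinear case of Lemma 8 now give
$$|\operatorname{adv}_0(f)|=O\big(\lambda^{t+1}D^{t/2}n^{-1/2}\big)\,(\mathbf EW^{2t})^{1/2}(\mathbf E_0f^2)^{1/2}.\tag{6}$$

Given $x$ and $u$, we have $\Lambda_{\{i\}}=\prod_{j\ne i}(1+z_j)$, where the $z_j$ are independent, have mean zero, and satisfy $|z_j|\le4\delta$. Hoeffding's lemma gives $\mathbf E\Lambda_{\{i\}}^s\le e^{8s^2\delta^2n}$. Taking $s=10t$,
$$(\mathbf EW^{2t})^{1/2}\le\big(2n\,e^{8s^2\delta^2n}\big)^{1/10}=O(n^{0.18}).$$
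Since $D^{t/2}\le n^{0.001}$ and $\lambda\le\sqrt{\ln n}$, (6) proves (b). $\square$

## 5. FUTURE DIRECTIONS

For well-conditioned networks, the exponent of the threshold approaches $-1/2$ exponentially fast in the depth. For arbitrary weights, Theorem 7 only rules out convergence faster than doubly exponential. That loss comes from Lemma 5, and it would be interesting to remove it.

We have not proved the sharp threshold for general smooth networks that are required to work only at $\theta=0$. We have also verified the conditioning of repeated squaring only for $R\le(\ln n)^{1/3}$. Finally, Lemma 1 uses little about planted partitions beyond a rank-one mean and independent noise. Similar expansions may give depth thresholds for many clusters, sparse principal components and tensor problems.

## 6. REFERENCES

[1] S. Aaronson. Multilinear formulas and skepticism of quantum computing. In *ACM Symposium on Theory of Computing*, 2004.

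[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

[3] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

[4] L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

[5] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *Conference on Learning Theory*, 2016.

[6] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 1997.

[7] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In *IEEE Symposium on Foundations of Computer Science*, 2017.

[8] V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325, 2014.

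[9] N. Limaye, S. Srinivasan, and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. In *IEEE Symposium on Foundations of Computer Science*, 2021.

[10] L. Massoulié. Community detection thresholds and the weak Ramanujan property. In *ACM Symposium on Theory of Computing*, 2014.

[11] F. McSherry. Spectral partitioning of random graphs. In *IEEE Symposium on Foundations of Computer Science*, 2001.

[12] E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[13] C. S. Mukherjee and J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. arXiv:2211.03939, 2022.

[14] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1997.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

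[16] C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. In *International Conference on Machine Learning*, 2024.

[17] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *ACM Symposium on Theory of Computing*, 2018.

[19] M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

[20] G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. In *Advances in Neural Information Processing Systems*, 2020.

[21] H. Zhou and D. Woodruff. Clustering via matrix powering. In *ACM Symposium on Principles of Database Systems*, 2004.

[22] M. Żukowski, A. Zeilinger, M. A. Horne, and A. K. Ekert. "Event-ready-detectors" Bell experiment via entanglement swapping. *Physical Review Letters*, 1993.

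## APPENDIX

### A. PROOF OF LEMMA 4 (REPEATED MULTIPLICATION)

PROOF. Choose $V_0,\dots,V_R$ and $M$ as in Section 2, now with $R=k^L$. For $u\in V_i$ and $w\in V_{i+r}$, put
$$Z_{uw}=m^{-(r-1)/2}(M^r)_{uw},\qquad f=Z_{12}/\sqrt{\ln n}.$$
Each $Z_{uw}$ is multilinear of degree $r$.

*The network.* An entry $Z$ of length $k^j$ is $m^{-(k-1)/2}$ times a sum of $m^{k-1}$ products. Each product has $k$ factors, which are entries of length $k^{j-1}$. One layer computes these products by the identity
$$z_1\cdots z_k=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1z_1+\dots+\sigma_kz_k)^k.$$
The argument of each neuron is a signed sum of $k$ entries. So every form has weight at most $k\,m^{(k-1)/2}/k!\le n^{(k-1)/2}$. The size is $n^{O(1)}$.

*The mean.* We have $m^{R-1}\delta^{2R}=\ln n$ and $\mathbf E\,x_i^2=1-2\theta/3$. Hence
$$\operatorname{adv}_\theta(f)=(1-\theta)^R(1-2\theta/3)^{R+1}\ge1-3R\theta.$$

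*The second moment.* Condition on $x$. Two paths from $u$ to $w$ that share $a$ edges contribute at most $\delta^{2(r-a)}$. Choose the two paths uniformly and independently. The probability that they agree at exactly a given set $J$ of inner positions is at most $m^{-|J|}$.

If $J$ contains all $r-1$ positions, then $a=r$. Otherwise $a\le|J|$. To see this, fix a position outside $J$ and map each shared edge to its endpoint nearer that position. This map is injective into $J$. It follows that
$$\mathbf E[Z_{uw}^2\mid x]\le1+\frac{(m\delta^2)^r}{m}\Big(1+\frac1{m\delta^2}\Big)^{r-1}.$$
Since $m\delta^2\ge m^{1/R}$ and $R=o(m^{1/R})$, the right side is at most $(1+o(1))\ln n$ for every $r\le R$. In particular, $\mathbf Ef^2\le1+o(1)$.

*The conditioning.* We use hypercontractivity in the following form [15, Chapter 10]. Suppose the $Y_e$ are independent, lie in $[-1,1]$, and have variance at least $1/4$. Then every multilinear $h$ of degree at most $R$ satisfies
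$$\|h\|_{L^s}\le(8\sqrt s)^R\,\|h\|_{L^2}\qquad(s\ge2).$$

Given $x$, every form $g$ of the network is multilinear of degree at most $R$ and has $L^2$ norm $O(\sqrt{\ln n})$. Its derivatives of order above $R$ vanish. Take $s=k\nu^2$. Hypercontractivity, Minkowski's inequality and the multilinear case of Lemma 8 bound the $L^s$ norms of $g$ and of every $\|\nabla^rg\|$ by
$$(8\sqrt s)^R(4R)^{R/2}\,O(\sqrt{\ln n})=(\ln n)^{O(R)}.$$

Let $H$ be the maximum of 1 and all the quantities $|g|$ and $\|\nabla^rg\|$. There are $n^{O(1)}$ of them, and $n^{O(1)/s}=O(1)$. So $\|H\|_{L^s}=(\ln n)^{O(R)}$. Every activation is $z\mapsto z^k$, so $\kappa\le k!\,H^k$. The network is therefore $K$-conditioned with $K=(\ln n)^{O(R)}$, which is at most $e^{\sqrt{\ln n}}$ for large $n$. $\square$
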